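# The Minimax Risk of Subsampling for Large Sample Ridge Regression with Given Row Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhang (2022) proposed sampling rows in proportion to their $\ell_2$ norms as a cheap surrogate for optimal subsampling in ridge regression. We determine how far this rule can be improved in the worst case. We study the prediction risk in the Gaussian linear model with known noise level $\sigma$ and coefficient bound $B$, over all designs with prescribed row norms. Any procedure that reads $r$ responses on average is allowed, including sequential procedures that see the whole design. We show that the minimax risk is asymptotically $\sum_i v_i$, where $v_i$ is the positive root of $4rv^2=B^2\|x_i\|^2(\sigma^2+v)$. This holds at every noise level, provided that $r\max_i v_i=o(\sum_i v_i)$, an explicit effective dimension grows faster than $\log^2 n$, and the number of predictors reaches an explicit threshold of at most $2r+1$. If also $B\max_i\|x_i\|=o(\sigma\sqrt r)$, the estimator of Chen and Zhang with an explicit ridge parameter attains this risk, including the constant. Without that condition, independent sampling based on the norms, followed by a suitable estimator, loses at most a sharp factor $4/\mathrm e$. Uniform and ridge leverage score subsampling can lose an unbounded factor with every estimator.

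## 1 Introduction

Linear regression relates a response $y_i$ to a predictor $x_i\in\mathbb R^p$ through
$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where the fixed matrix $X$ has rows $x_1^\top,\dots,x_n^\top$. Ridge regression estimates $\beta$ by $\widehat\beta=(X^\top X+\lambda I)^{-1}X^\top y$. For very large $n$, one may draw $r\ll n$ rows with replacement from probabilities $\pi_i$ and use
$$\widetilde\beta=(X^\top WX+\widetilde\lambda I)^{-1}X^\top Wy,\qquad W=\operatorname{diag}\{m_i/(r\pi_i)\},\tag{1.1}$$
where $m_i$ counts the draws of row $i$. Chen and Zhang (2022) derived probabilities for (1.1) from an asymptotic mean squared error. Replacing the ridge leverage scores by their average, they arrived at $\pi_i\propto\|x_i\|$, with $\widetilde\lambda$ tuned on the subsample.

Many other rules have been studied. They include leverage scores (Ma et al., 2015), ridge leverage scores (Alaoui and Mahoney, 2015) and deterministic selection (Wang et al., 2019). The first power of the norm also appears in Zhu et al. (2015), Zhao and Zhang (2015), Wang et al. (2018) and, for kernels, Vayness and Sangnier (2026). In these works it minimizes a variance within a class of weighted estimators. Such optimality does not exclude better procedures, and inverse probability weighting can indeed be far from optimal (Kolossov et al., 2024).

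Lower bounds for subsampling were given by Dereziński and Warmuth (2018), Chen and Price (2019), Devvrit et al. (2021) and Gajjar et al. (2026). They are expressed through the dimension or the statistical dimension, and their hard designs repeat coordinate vectors. Sharp minimax theory over a ball or an ellipsoid goes back to Pinsker (1980). Dicker (2016) found the asymptotic constant for Gaussian designs, and Pathak et al. (2024) characterized the risk for a given random design up to a constant factor. In that theory the statistician does not choose the rows. We know of no earlier result that gives the minimax constant of subsampling in terms of the row norms.

The goal of this paper is to find that constant. Fix $a_i=\|x_i\|$, assume $\|\beta\|\le B$, and use the loss $\|X(\widetilde\beta-\beta)\|^2$. Put
$$b_i=\frac{a_i^2B^2}{4r},\qquad v_i=\frac{b_i}{2}+\sqrt{\frac{b_i^2}{4}+\sigma^2b_i},\qquad V=\sum_{i=1}^n v_i. \tag{1.2}$$
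If $r\max_iv_i\le V$, every design with these norms has minimax risk at most $V$ (Theorem 1). Our main result is the matching lower bound (Theorem 2). When $r\max_i v_i/V$ is small and the effective and actual dimensions are large enough, there is a design with these norms on which no procedure has maximum risk below $(1-o(1))V$.

If moreover $B\max_i a_i=o(\sigma\sqrt r)$, then $V\sim\sigma B\sum_i a_i/(2\sqrt r)$, and (1.1) with $\pi_i\propto a_i$ attains this value (Theorem 3). In that regime, leverage scores, optimal designs, sequential selection and nonlinear estimators cannot improve even the worst-case constant. This statement concerns the least favourable directions of the rows, so a particular design may allow more. It also uses a ridge parameter computed from $\sigma$ and $B$. We do not analyse cross-validation.

Section 2 sets up the problem and proves the two bounds. Section 3 studies sampling rules that use only the norms. Section 4 gives two examples.

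## 2 Methodology

### 2.1 Subsampling framework

Throughout, $\sigma,B,a_1,\dots,a_n$ are positive and $r\ge2$ is an integer. A procedure knows $X$, $\sigma$ and $B$, may randomize, and has the following form.

**Step 1.** Read responses one at a time. The next row and the decision to stop may depend on the responses already read. The set $S$ of rows read must satisfy $\mathbb E_\beta|S|\le r$ whenever $\|\beta\|\le B$.

**Step 2.** Return any estimator $\widetilde\beta$ based on what was read.

A row that is drawn twice gives the same response twice. Define
$$\mathcal R(X)=\inf_{\text{procedures}}\ \sup_{\|\beta\|\le B}\mathbb E_\beta\|X(\widetilde\beta-\beta)\|^2,\qquad 
\mathcal R=\sup\{\mathcal R(X):X\in\mathbb R^{n\times p},\ \|x_i\|=a_i\}.$$
We ask two questions.

1. What is the value of $\mathcal R$?
2. How close to it can one get by sampling from the norms alone?

With $\bar v=V/n$, our conditions involve
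$$\Delta=\frac{r\,v_{\max}}{V},\qquad D=\frac{r\bar v}{\sigma^2+\bar v},\qquad p_0=1+\frac{2r\,v_{\max}}{\sigma^2+v_{\max}},\qquad \xi=\frac{a_{\max}B}{\sigma\sqrt r}.$$
Here $\Delta\ge r/n$ is a sampling fraction and $D$ is an effective dimension. For equal norms, with the norm, $B$ and $\sigma$ fixed, $\Delta=r/n$ and both $D$ and $p_0$ have order $\sqrt r$. The results therefore cover the large sample setting $p\ll r\ll n$.

The proofs also use
$$\omega_i=\frac{v_i}{2\sigma^2+v_i},\qquad \nu=\frac1{2r}\sum_iv_i(1+\omega_i).$$
By (1.2), $v_i/a_i$ increases with $a_i$, and $\max(b_i,\sigma\sqrt{b_i})\le v_i\le b_i+\sigma\sqrt{b_i}$. We also have
$$v_i^2=b_i(\sigma^2+v_i),\qquad \omega_i(\sigma^2+v_i)=\frac{v_i(1+\omega_i)}2,\qquad \frac V2\le\nu r\le V. \tag{2.1}$$
The first identity gives $v_i/(\sigma^2+v_i)\le\sqrt{b_i}/\sigma\le\xi/2$, so $p_0\le1+r\min(2,\xi)$.

Suppose that $\beta\sim N(0,\Lambda)$. The selection rule contributes to the likelihood only a factor free of $\beta$. Hence, even for a sequential procedure, the posterior covariance is
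$$M_S=(\Lambda^{-1}+\sigma^{-2}X_S^\top X_S)^{-1}.$$
The average risk is at least $\mathbb E\operatorname{tr}(XM_SX^\top)$, with equality for the posterior mean.

### 2.2 Optimal subsampling

We first reduce the upper bound to Gaussian priors by a standard minimax argument.

**Lemma 1.** *Let $\mathcal P$ be a convex set of laws for a subsample $S$ drawn independently of $y$. Suppose that for each $\Lambda\succ0$ with $\operatorname{tr}\Lambda\le B^2$, some law in $\mathcal P$ has $\mathbb E\operatorname{tr}(XM_SX^\top)\le U$. Then the infimum of the maximum risk, over procedures sampling from a law in $\mathcal P$, is at most $U$.*

*Proof.* Consider procedures that draw a pair $(S,L)$ from a finitely supported distribution, with the law of $S$ in $\mathcal P$, and return the linear estimator $Ly_S$. Their risks have the form $\beta^\top Q\beta+c$ with $Q\succeq0$ and $c\ge0$. By randomization, the attainable pairs $(Q,c)$ form a convex set.

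For $\Lambda\succ0$, the posterior mean gives $\operatorname{tr}(Q\Lambda)+c\le U$. For singular $\Lambda$, applying this to $(1-\delta)\Lambda+\delta B^2I/p$ gives the bound $U/(1-\delta)$ for every $\delta\in(0,1)$. The set $\{\Lambda\succeq0:\operatorname{tr}\Lambda\le B^2\}$ is compact and convex, so the minimax theorem (Sion, 1958) yields
$$\inf_{(Q,c)}\max_\Lambda\{\operatorname{tr}(Q\Lambda)+c\}\le U.$$
It remains to take $\Lambda=\beta\beta^\top$. ∎

The next lemma removes the directions of the rows from the problem. Its last inequality is used in Section 3.

**Lemma 2.** *Let $\Lambda\succ0$, $\operatorname{tr}\Lambda\le B^2$ and $w_i>0$. Let $Z$ have rows $\sqrt{w_i}\,x_i^\top$, and put*
$$K=Z\Lambda Z^\top,\qquad t_i=x_i^\top(\Lambda^{-1}+Z^\top Z)^{-1}x_i,\qquad c_i=\frac{\{(K^{1/2})_{ii}\}^2}{4w_i}.$$
*Then*
$$\sum_i\frac{c_i}{b_i}\le r,\qquad w_it_i^2\le c_i,\qquad \{\log(I+K)\}_{ii}\,t_i\le\frac4{\mathrm e}\,c_i .$$

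*Proof.* Take a compact singular value decomposition $Z\Lambda^{1/2}=P\Gamma Q^\top$, and let $u_i^\top$ be the rows of $PQ^\top$. Since $K^{1/2}=Z\Lambda^{1/2}QP^\top$, we have $(K^{1/2})_{ii}=\sqrt{w_i}\,x_i^\top\Lambda^{1/2}u_i$. By the Cauchy–Schwarz inequality, $4c_i\le a_i^2u_i^\top\Lambda u_i$. As $\sum_iu_iu_i^\top=QQ^\top\preceq I$, we obtain $\sum_i4c_i/a_i^2\le B^2$. This is the first claim.

Next, $w_it_i=\{K(I+K)^{-1}\}_{ii}$. The inequality $s/(1+s)\le\sqrt s/2$, applied to the eigenvalues of $K$, gives the second claim.

For the third, let $\alpha=\sqrt{\mathrm e-1}$ and
$$f(u)=2u-\alpha\log(1+u^2)-\frac{\mathrm e}{\alpha}\,\frac{u^2}{1+u^2}.$$
Then $f(0)=f(\alpha)=0$ and
$$f'(u)=\frac{2(u-\alpha)(u^3+2u-1/\alpha)}{(1+u^2)^2}.$$
The cubic factor is increasing and has its root in $(0,\alpha)$. So $f$ rises, falls to $f(\alpha)=0$ and rises again, and $f\ge0$ on $[0,\infty)$. Applying this to $K^{1/2}$ gives
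$$\alpha\{\log(I+K)\}_{ii}+(\mathrm e/\alpha)\,w_it_i\le2(K^{1/2})_{ii}.$$
The inequality between the arithmetic and geometric means finishes the proof. ∎

We use the regularized determinantal point process of Dereziński et al. (2020, Section 4). For $A\succ0$ and $s_i\in[0,1]$, it is the law
$$\Pr(S)\propto\det(A+X_S^\top X_S)\prod_{i\in S}s_i\prod_{i\notin S}(1-s_i).$$
They proved that, with $\Sigma=\sum_is_ix_ix_i^\top$,
$$\mathbb E(A+X_S^\top X_S)^{-1}\preceq(A+\Sigma)^{-1},\qquad \mathbb E|S|\le\sum_is_i+\operatorname{tr}\{\Sigma(A+\Sigma)^{-1}\}. \tag{2.2}$$

**Theorem 1.** *If $\Delta\le1$, then $\mathcal R\le V$ for every $p$.*

*Proof.* Fix $X$ and $\Lambda\succ0$ with $\operatorname{tr}\Lambda\le B^2$. In Lemma 2 take $w_i=\theta\omega_i$. By continuity, we can choose $\theta>0$ so that
$$\sum_iw_i(\sigma^2+t_i)=r. \tag{2.3}$$
We have $\omega_j\ge v_j/(2\sigma^2+v_{\max})$, with equality at the largest $\omega_j$. Therefore
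$$\sigma^2w_i\le \frac{r\omega_i}{\sum_j\omega_j}\le\Delta\le1.$$
Apply (2.2) with $A=\sigma^2\Lambda^{-1}$ and $s_i=\sigma^2w_i$. It gives $\mathbb E|S|\le r$ and $\mathbb E\operatorname{tr}(XM_SX^\top)\le\sum_it_i$.

Lemma 2 gives $\sum_iw_it_i^2/b_i\le r$. Subtracting (2.3), we obtain
$$\sum_i\omega_i\left(t_i^2/b_i-t_i-\sigma^2\right)\le0 .$$
By (2.1), the convex function $t\mapsto t^2/b_i-t-\sigma^2$ vanishes at $v_i$ and has slope $1/\omega_i$ there. Bounding it below by its tangent gives $\sum_i(t_i-v_i)\le0$. Now apply Lemma 1 to the laws with $\mathbb E|S|\le r$. ∎

### 2.3 Lower bound

A design made of repeated coordinate vectors lets the statistician choose a perfectly balanced subsample. To match Theorem 1 at every noise level, we need rows among which no subsample is appreciably better than a random one. The next lemma provides them. Its linear bound is a tangent to the Marchenko–Pastur value of the trace. The estimate of the mean adapts the leverage and Jensen argument of Mourtada (2022).

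**Lemma 3.** *There is an absolute constant $C_0\ge64$ with the following property. Let $0<\delta<1/2$ and $\gamma>0$. Let $k,N$ be positive integers with $k\ge C_0\delta^{-3}\log N$ and $N\ge C_0\delta^{-2}k$. Then there are unit vectors $u_1,\dots,u_N\in\mathbb R^k$ such that $\sum_iu_iu_i^\top\succeq(1-\delta)(N/k)I$ and, for every $S\subseteq\{1,\dots,N\}$,*
$$\operatorname{tr}\Big(I+\gamma\sum_{i\in S}u_iu_i^\top\Big)^{-1}\ge\frac{(\gamma+3)k-\gamma|S|}{\gamma+4}-3\delta k .$$

*Proof.* Let $g_1,\dots,g_N$ be independent $N(0,I_k/k)$ vectors. Write
$$G_S=\Big(I+\gamma\sum_{i\in S}g_ig_i^\top\Big)^{-1},\qquad F_S=\operatorname{tr}G_S,\qquad \ell(m)=\frac{(\gamma+3)k-\gamma m}{\gamma+4}.$$
We claim that, with probability at least $3/4$,
$$F_S\ge\ell(|S|)-2\delta k\quad\text{for all }S. \tag{2.4}$$
By a rank count, $F_S\ge(k-|S|)_+$. Also $\ell(m)\le(k-m)_++3k/(\gamma+4)$. Thus (2.4) always holds if $\gamma\ge2/\delta$, and we may assume $\gamma<2/\delta$.

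Fix $S$ with $|S|=m\ge1$ and put $t=(\mathbb EF_S+1)/k$. The Sherman–Morrison formula gives $F_{S\setminus i}\le F_S+1$ and
$$k-F_S=\sum_{i\in S}\frac{d_i}{1+d_i},\qquad d_i=\gamma g_i^\top G_{S\setminus i}\,g_i .$$
By independence, $\mathbb Ed_i=\gamma\,\mathbb EF_{S\setminus i}/k\le\gamma t$. Jensen's inequality yields $k(1-t)\le m\gamma t/(1+\gamma t)$. Using $1/t\ge4-4t$, we get
$$\frac{\gamma m}{k}\ge\frac1t+\gamma-1-\gamma t\ge\gamma+3-(\gamma+4)t .$$
Hence $\mathbb EF_S\ge\ell(m)-1\ge\ell(m)-\delta k$.

Let $s_1,\dots,s_k$ be the singular values, padded with zeros, of the standard Gaussian matrix with rows $\sqrt k\,g_i^\top$, $i\in S$. Then $F_S=\sum_j(1+\gamma s_j^2/k)^{-1}$, and each summand is $\sqrt{\gamma/k}$-Lipschitz in $s_j$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $F_S$ is a $\sqrt\gamma$-Lipschitz function of the matrix. Gaussian concentration gives
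$$\Pr(F_S<\mathbb EF_S-\delta k)\le\exp\{-\delta^2k^2/(2\gamma)\}.$$

Inequality (2.4) is trivial if $S$ is empty or $|S|>m_0=k(\gamma+3)/\gamma$. At most $N^{m_0}$ sets remain. Since $(\gamma+3)\log N\le4\delta^{-1}\log N\le\delta^2k/4$, the total failure probability is at most
$$\exp\Big[\frac k\gamma\Big\{(\gamma+3)\log N-\frac{\delta^2k}2\Big\}\Big]\le\exp(-\delta^3k^2/8)\le\frac14 .$$
This proves the claim.

We now use two standard bounds. First, $\Pr(|\chi^2_k/k-1|>s)\le2\mathrm e^{-ks^2/8}$ for $0<s<1$. Second, the smallest singular value of an $N\times k$ standard Gaussian matrix is at least $\sqrt N-2\sqrt k$ with probability at least $1-\mathrm e^{-k/2}$ (Davidson and Szarek, 2001). For large $C_0$, they show that with probability at least $1/2$,
$$\max_i\big|\|g_i\|^2-1\big|\le\delta/2,\qquad \sum_ig_ig_i^\top\succeq(1-\delta/2)(N/k)I.$$
Fix an outcome satisfying these inequalities and (2.4), and set $u_i=g_i/\|g_i\|$. The first conclusion follows at once. For the second, $I+\gamma\sum_Su_iu_i^\top\preceq(1-\delta)^{-1}G_S^{-1}$, so the trace in question is at least $(1-\delta)F_S\ge F_S-\delta k$. ∎

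We give each group of rows with a common norm its own block of coordinates. The dimensions of the blocks are chosen so that one more response is worth the same amount $\nu$ in every block. No allocation of the budget can then do better than another.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $0<\delta<1$, the conditions*
$$\Delta\le\delta^2/C,\qquad D\ge C\delta^{-6}\log^2n,\qquad p\ge p_0$$
*imply $(1-\delta)V\le\mathcal R\le V$. In particular, $\mathcal R/V\to1$ along any sequence of problems with $\Delta\to0$, $D/\log^2n\to\infty$ and $p\ge p_0$.*

*Proof.* By Theorem 1, and after changing $C$, it suffices to show $\mathcal R\ge(1-19\delta)V$ for $\delta<1/19$. Note that $n\ge r/\Delta\ge C\delta^{-2}r$.

*Rounding the norms.* Round each $a_i$ up to the nearest number $a_i'$ of the form $a_{\max}(1+\delta)^{-j}$, $j\ge0$. This preserves $v_{\max}$ and does not decrease $V$, so the hypotheses still hold.

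Given a design $X'$ with the rounded norms, let $X$ have rows $(a_i/a_i')x_i'$. A response for $X$ can be simulated from the corresponding response for $X'$ by rescaling it and adding independent Gaussian noise. Thus $\mathcal R(X')\le(1+\delta)^2\mathcal R(X)$. We may therefore assume that the norms are already rounded and prove the bound $(1-17\delta)V$.

*Grouping the rows.* Group the rows by norm. Group $g$ has $N_g$ rows and common values $a_g,v_g,\omega_g$. Put
$$\kappa_g=\frac{2N_gv_g\omega_g}{\nu},\qquad k_g=\lfloor\kappa_g\rfloor,\qquad k_0=\lceil C_0\delta^{-3}\log n\rceil .$$
Keep the group if $v_g\ge\delta\bar v$ and $\kappa_g\ge k_0$, and discard it otherwise.

Groups with $v_g<\delta\bar v$ contribute at most $\delta V$ to $V$. Successive values of $v_g$ differ by a factor of at least $1+\delta$, and $v_{\max}\le n\bar v$. So there are $O(\delta^{-1}\log n)$ other groups, and each has $\omega_g\ge\delta D/(2r)$. If such a group is discarded, then
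$$N_gv_g=\frac{\kappa_g\nu}{2\omega_g}\le\frac{k_0V}{\delta D}.$$
By the condition on $D$, the discarded groups contribute at most $2\delta V$ in total.

*The design and the prior.* A kept group has $k_g\ge k_0$ and $k_g/N_g\le2v_g/\nu\le4\Delta$. Give it $k_g$ coordinates of its own. Its rows are $a_gu_i$, with the vectors $u_i$ from Lemma 3 for $\gamma_g=2v_g/\sigma^2$. Place all discarded rows along one further coordinate. There are enough coordinates because
$$\sum_g\kappa_g=4r\,\frac{\sum_iv_i\omega_i}{V+\sum_iv_i\omega_i}\le\frac{4r\,\omega_{\max}}{1+\omega_{\max}}=p_0-1 .$$

Set $\beta=0$ outside the kept blocks and ignore those coordinates. On block $g$, let $\Lambda$ equal $(2v_g/a_g^2)I$. By (2.1),
$$\operatorname{tr}\Lambda\le\frac4\nu\sum_i\frac{\omega_iv_i^2}{a_i^2}=\frac{B^2}{\nu r}\sum_i\omega_i(\sigma^2+v_i)=B^2 .$$

*The posterior risk.* Let $S$ be any set of rows, with $m_g$ of them in group $g$. Let $T_g\le k_g$ be the corresponding trace in Lemma 3. We have
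$$\frac{\gamma_g}{\gamma_g+4}=\omega_g,\qquad \frac{\gamma_g+3}{\gamma_g+4}=\frac{3+\omega_g}4,\qquad \frac{\kappa_g}{k_g}\le1+\delta .$$
By Lemma 3, block $g$ contributes to $\operatorname{tr}(XM_SX^\top)$ at least
$$2N_gv_g(1-\delta)\frac{T_g}{k_g}\ \ge\ 2N_gv_g\Big(\frac{T_g}{k_g}-\delta\Big)\ \ge\ N_gv_g\Big(\frac{3+\omega_g}2-8\delta\Big)-(1+\delta)\nu m_g .$$
Over all rows, $\sum_iv_i(3+\omega_i)/2=V+\nu r$. The discarded rows account for at most $4\delta V$ of this sum. Hence, simultaneously for all $S$,
$$\operatorname{tr}(XM_SX^\top)\ge(1-12\delta)V+\nu r-(1+\delta)\nu|S| . \tag{2.5}$$

*Restricting to the ball.* Draw $\beta$ from $N(0,(1-\delta)\Lambda)$. The posterior covariance is then at least $(1-\delta)M_S$. Applying the chi-square bound in each block gives
$$\Pr(\|\beta\|>B)\le2n\,\mathrm e^{-k_0\delta^2/8}\le n^{-6}.$$
Every procedure therefore has $\mathbb E|S|\le r+n^{-5}\le(1+\delta)r$ under this prior. By (2.5) and $\nu r\le V$, its average risk is at least $(1-\delta)(1-15\delta)V$.

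We may assume $\|\widetilde\beta\|\le B$, since projecting $X\widetilde\beta$ onto the image of the ball does not increase the loss for any $\beta$ in the ball. Outside the ball, the loss is then at most $4\|X\|_F^2\|\beta\|^2$. We have $\mathbb E\|\beta\|^4\le3B^4$ and $B^2\|X\|_F^2=4r\sum_ib_i\le4rV$. By the Cauchy–Schwarz inequality, the event $\|\beta\|>B$ contributes at most $28\,rVn^{-3}\le\delta V$ to the average risk. The maximum risk on the ball is thus at least $(1-17\delta)V$. ∎

Chen and Zhang (2022) compare the subsample estimator with the full-sample one, and the same asymptotic answer holds for that target. Take $\lambda=\sigma\|X\|_F/B$. Since $s/(s+\lambda)^2\le1/(4\lambda)$ and $\sigma^2b_i\le v_i^2$, the risk of $\widehat\beta$ is at most
$$\frac{\lambda B^2}4+\frac{\sigma^2\|X\|_F^2}{4\lambda}=\frac{\sigma B\|X\|_F}{2}\le\sqrt\Delta\,V. \tag{2.6}$$
By the triangle inequality, the limit $\mathcal R/V\to1$ in Theorem 2 also holds for the loss $\|X(\widetilde\beta-\widehat\beta)\|^2$.

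## 3 Algorithm

The procedure behind Theorem 1 uses the whole design and comes from a minimax argument. We now turn to sampling rules that need only the norms.

### 3.1 Ridge parameter selection

The following is the algorithm of Chen and Zhang (2022), with an explicit ridge parameter in place of cross-validation.

**Algorithm 1.** *Ridge regression with norm subsampling*

**Step 1.** Draw $r$ rows with replacement from $\pi_i=a_i/\sum_ja_j$.

**Step 2.** Compute (1.1) with $\widetilde\lambda=\sigma\sum_ja_j/(B\sqrt r)$.

Our analysis follows the exchangeability argument of Mourtada and Rosasco (2022). We keep the exact constants and account for the weights and for repeated responses.

**Lemma 4.** *Let $\pi_i>0$, $\widetilde\lambda>0$ and $\rho=\max_ia_i^2/(r\pi_i\widetilde\lambda)$. The estimator (1.1) satisfies*
$$\mathbb E\|X(\widetilde\beta-\beta)\|^2\le(1+\rho)^2\Big\{\frac{\widetilde\lambda\|\beta\|^2}4+\frac{\sigma^2}{4\widetilde\lambda}\sum_i\frac{a_i^2}{r\pi_i}(1+r\pi_i)\Big\}.$$

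*Proof.* Let $I_1,I_2,\dots$ be independent draws from $\pi$. Put $z_j=x_{I_j}/\sqrt{r\pi_{I_j}}$ and $A_m=\widetilde\lambda I+\sum_{j\le m}z_jz_j^\top$. By the Sherman–Morrison formula, $A_m^{-1}z_{m+1}$ equals $A_{m+1}^{-1}z_{m+1}$ times a scalar in $[1,1+\rho]$. For a fixed vector $u$, exchangeability gives
$$\begin{aligned}\mathbb E\|XA_m^{-1}u\|^2&=r\,\mathbb E(z_{m+1}^\top A_m^{-1}u)^2\\
&\le\frac{r(1+\rho)^2}{m+1}\,\mathbb E\,u^\top A_{m+1}^{-1}(A_{m+1}-\widetilde\lambda I)A_{m+1}^{-1}u\\
&\le\frac{r(1+\rho)^2}{m+1}\,\frac{\|u\|^2}{4\widetilde\lambda}.\end{aligned}\tag{3.1}$$
The risk equals
$$\widetilde\lambda^2\,\mathbb E\|XA_r^{-1}\beta\|^2+\sigma^2\sum_i(r\pi_i)^{-2}\,\mathbb E\{m_i^2\|XA_r^{-1}x_i\|^2\}.$$
The first term is bounded by (3.1). For the second, write $m_i^2=\sum_{j,l\le r}1\{I_j=I_l=i\}$. Deleting from $A_r$ a draw equal to $i$ multiplies $A_r^{-1}x_i$ by a scalar that is at least one. Hence
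$$\mathbb E\{m_i^2\|XA_r^{-1}x_i\|^2\}\le r\pi_i\,\mathbb E\|XA_{r-1}^{-1}x_i\|^2+r(r-1)\pi_i^2\,\mathbb E\|XA_{r-2}^{-1}x_i\|^2 .$$
By (3.1), this is at most $r\pi_i(1+r\pi_i)(1+\rho)^2a_i^2/(4\widetilde\lambda)$. ∎

**Theorem 3.** *Let $V_0=\sigma B\sum_ia_i/(2\sqrt r)$. Then $V_0\le V\le(1+\xi/2)V_0$. For every design with norms $a_i$ and every $\|\beta\|\le B$, the risk of Algorithm 1 is at most*
$$(1+\xi)^2\Big(1+\frac{r\pi_{\max}}2\Big)V_0\ \le\ (1+\xi)^2\Big(1+\frac\Delta2\Big)V .$$
*Consequently, if $\xi\to0$, $\Delta\to0$, $D/\log^2n\to\infty$ and $p\ge p_0$, its worst-case risk is $(1+o(1))\mathcal R$.*

*Proof.* We have $V_0=\sum_i\sigma\sqrt{b_i}$ and $\sqrt{b_i}\le\sigma\xi/2$, so the bounds on $v_i$ give the first claim.

In Lemma 4, $\rho=\xi$. The two terms in braces are at most $V_0/2$ and $(1+r\pi_{\max})V_0/2$. Since $v_i/a_i$ increases with $a_i$, we have $r\pi_{\max}\le\Delta$. The last claim follows from Theorem 2. ∎

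For example, fix $\sigma$ and $B$ and let the average norm be bounded away from zero. All four conditions then hold if
$$r/\log^4n\to\infty,\qquad a_{\max}=o\{\min(\sqrt r,\,n/r)\},\qquad p\ge1+a_{\max}B\sqrt r/\sigma .$$
The ridge parameter of Algorithm 1 need not be close to the full-sample parameter in (2.6). For equal norms it is larger by the factor $\sqrt{n/r}$.

### 3.2 Independent subsampling at any noise level

When $\xi$ is not small, a change of probabilities keeps (1.1) within a constant factor of $V$. Take $\pi_i=v_i/V$ and $\widetilde\lambda=4V/B^2$. Then
$$\frac{a_i^2}{r\pi_i\widetilde\lambda}=\frac{v_i}{\sigma^2+v_i}\le1,$$
and Lemma 4 bounds the risk by $(5+\Delta)V$.

A smaller factor is possible if the estimator may use the whole design. The proof uses a Kalman filter with deterministic gains, as in Sinopoli et al. (2004). Related differential equations approximate learning curves in Sollich and Halees (2002).

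**Theorem 4.** *Suppose that $\Delta\le1/2$, and include each row independently with probability*
$$q_i=\frac{v_i(1+\omega_i)}{2\nu}.$$
*These probabilities sum to $r$ and depend on the design only through its row norms. For every design with these norms, the infimum over estimators of the maximum risk is at most $(4/\mathrm e)V$.*

*Proof.* By (2.1), $q_i\le2\Delta\le1$. Fix $\Lambda\succ0$ with $\operatorname{tr}\Lambda\le B^2$. For $w\ge0$ and $\theta\in[0,1]$, put
$$M(\theta)=\Big(\Lambda^{-1}+\theta\sum_iw_ix_ix_i^\top\Big)^{-1},\qquad t_i(\theta)=x_i^\top M(\theta)x_i .$$
The map $w\mapsto\big(q_i/\{\sigma^2+\int_0^1t_i(\theta)\,d\theta\}\big)_i$ sends $\prod_i[0,q_i/\sigma^2]$ continuously into itself. By Brouwer's theorem it has a fixed point $w$, whose entries are positive. In the notation of Lemma 2, $t_i=t_i(1)$ and $w_it_i(\theta)=\{K(I+\theta K)^{-1}\}_{ii}$. Hence
$$q_i=\int_0^1w_i\{\sigma^2+t_i(\theta)\}\,d\theta=\sigma^2w_i+\{\log(I+K)\}_{ii}. \tag{3.2}$$

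Consider an auxiliary experiment with $\beta\sim N(0,\Lambda)$. Run independent Poisson processes on $[0,1]$ with intensities $w_i\{\sigma^2+t_i(\theta)\}$. By (3.2), their counts $m_i$ have means $q_i$. Each point of process $i$ gives a fresh observation $y\sim N(x_i^\top\beta,\sigma^2)$. Starting from $\check\beta=0$, update at such a point by
$$\check\beta\leftarrow\check\beta+h_i(y-x_i^\top\check\beta),\qquad h_i=\frac{M(\theta)x_i}{\sigma^2+t_i(\theta)} .$$
The gains and intensities are deterministic. So the second moment $J(\theta)$ of $\check\beta-\beta$ solves the linear equation
$$J'=\sum_iw_i\{\sigma^2+t_i(\theta)\}\big\{(I-h_ix_i^\top)J(I-x_ih_i^\top)+\sigma^2h_ih_i^\top-J\big\},\qquad J(0)=\Lambda .$$
At $J=M$, the right side equals $-\sum_iw_iMx_ix_i^\top M=M'$. By uniqueness, $J=M$. The posterior mean does at least as well as $\check\beta$, so
$$\mathbb E\,\psi(m)\le\sum_it_i,\qquad \psi(m)=\operatorname{tr}\Big\{X\Big(\Lambda^{-1}+\sigma^{-2}\sum_im_ix_ix_i^\top\Big)^{-1}X^\top\Big\}.$$

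The function $\psi$ is convex in each $m_i$. A convex function $f$ satisfies $f(m)\ge f(0)+m\{f(1)-f(0)\}$ at all integers $m\ge0$. Replacing the Poisson counts one at a time by Bernoulli variables with the same means therefore cannot increase $\mathbb E\psi$. Thus the actual subsample has $\mathbb E\operatorname{tr}(XM_SX^\top)\le\sum_it_i$.

Let $\eta=4/\mathrm e$ and $\phi(s)=s^2/(\sigma^2+s)$. By (3.2) and Lemma 2, $q_it_i^2\le(\sigma^2+\eta t_i)c_i$. Since $\eta\ge1$, this gives $q_i\phi(t_i/\eta)\le c_i$. The function $\phi$ is convex, with $\phi(v_i)=b_i$ and $q_i\phi'(v_i)/b_i=1/\nu$. Hence
$$r\ge\sum_i\frac{q_i}{b_i}\,\phi(t_i/\eta)\ge r+\frac1\nu\sum_i(t_i/\eta-v_i).$$
So $\sum_it_i\le\eta V$. Lemma 1, applied to this single sampling law, completes the proof. ∎

## 4 Examples

**Example 1. The factor $4/\mathrm e$ is sharp.** Let $p=r$ divide $n$, and let each coordinate vector appear as a row $n/r$ times. Let $r\to\infty$, $n/r\to\infty$ and $r\sigma^2/B^2\to0$. Then $V\sim nB^2/(4r)$.

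Give the coefficients independent random signs and common size $B/\sqrt r$. A coordinate that is never sampled contributes at least $nB^2/r^2$ to the average risk of any estimator.

Independent inclusion with equal probabilities at most $r/n$ misses an expected fraction of at least $(1-r/n)^{n/r}$ of the coordinates. By Jensen's inequality, $r$ draws with replacement from any $\pi$ miss an expected fraction of at least $(1-1/r)^r$. In both cases the maximum risk is at least $(4/\mathrm e-o(1))V$.

Thus the constant in Theorem 4 cannot be lowered by any choice of inclusion probabilities as a function of the norm. The example also shows that Theorem 3 needs a condition on the noise level.

**Example 2. Uniform and ridge leverage score subsampling.** These are the two ridge competitors in the experiments of Chen and Zhang (2022). Let $\sigma=B=1$. Take positive integers $L,k$ and a multiple $N$ of $L^2k$, and set $r=Lk^2$. The design has two kinds of coordinates.

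- Each of $k$ light coordinates is carried by $N/k$ rows equal to its coordinate vector.
- Each of $Lk$ heavy coordinates is carried by $N/(L^2k)$ rows equal to $L$ times its coordinate vector.

Then $X^\top X=(N/k)I$, so the ridge leverage scores are proportional to $a_i^2$ for every ridge parameter.

Leverage sampling sends a fraction $1/(L+1)$ of its draws to the light rows. Against it, put independent random signs of size $k^{-1/2}$ on the light coordinates and zero elsewhere. Uniform sampling sends the same fraction to the heavy rows. Against it, put signs of size $(Lk)^{-1/2}$ on the heavy coordinates instead. In either case $\|\beta\|=1$, and each signed coordinate $j$ receives a total signal-to-noise ratio $s_j=\sum_{i\in S}x_{ij}^2\beta_j^2$ with $\mathbb Es_j\le1$.

Given $S$, let $f_\pm$ be the densities of the data on coordinate $j$ under its two signs. By the Cauchy–Schwarz inequality, the smallest mean squared error for the sign is
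$$\int\frac{2f_+f_-}{f_++f_-}\ \ge\ \Big(\int\sqrt{f_+f_-}\Big)^2=\mathrm e^{-s_j}.$$
Jensen's inequality now shows that, under either rule, every estimator has maximum risk at least $N/(\mathrm ek)$.

On the other hand, $\sum_ia_i=2N$, so $V_0=N/(k\sqrt L)$. Also $\xi=\sqrt L/k$ and $r\pi_{\max}=L^2k^2/(2N)$. Fix $L$ and let $k\to\infty$ and $N/k^2\to\infty$. By Theorem 3, both competitors are worse than Algorithm 1 by a factor of at least $(1-o(1))\sqrt L/\mathrm e$. Since $L$ is arbitrary, this factor is unbounded.
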